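# Minimax Bias Analysis of Continuous-time System Identification with an Unknown Input Hold

Claude

*Autonomous unpublished manuscript*

**Abstract.** The consistency theory of the Simplified Refined Instrumental Variable method for Continuous-time systems (SRIVC) requires exact knowledge of the intersample behaviour of the input. We determine what any estimator can achieve if the input is only known to move monotonically between samples. The system is stable and single-input single-output, with known orders, relative degree $r\ge1$ and poles inside the Nyquist band. It is identifiable under every such hold if and only if it has no finite zeros. Otherwise, as the sampling period $T$ tends to zero, the smallest worst-case bias is an explicit constant times $T^{r+1}$. The lower bound is valid for every input and sample size, and an explicit estimator attains it. For small $T$ we also characterise the holds under which identification remains exact. The zero-order hold is one of them, whereas the first-order hold is asymptotically within a factor $\pi/4$ of the worst hold. In comparison, for band-limited sample sequences, SRIVC with any fixed local interpolator has a worst-case bias of order at least $T$.

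## 1 Introduction

Direct continuous-time (CT) identification methods reconstruct the input between its samples. Pan, González, Welsh and Rojas [1] showed that this step decides whether the SRIVC estimator [2] is consistent. Their consistency theorem assumes that the true hold is known exactly (Assumption 6 of [1]). Their Corollary 3 shows that a wrong hold in the regressor generically causes a bias, which they expect to shrink with the sampling period.

That analysis concerns one algorithm. It does not say whether the assumption is needed by every estimator, or how much of the bias is unavoidable. The objective of this paper is to answer both questions for monotone holds. This class contains the zero-order hold (ZOH) and the first-order hold (FOH) of [1], as well as timing offsets and monotone actuator transients.

The errors caused by a wrong intersample assumption were studied in [3]. Consistency of an SRIVC-type method was later obtained for multisine inputs [4], with the CT input still known. Knowledge of the relative degree was used in [5] to reduce variance under a known ZOH.

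The literature on sampled zeros is also close to our problem. Generalised holds can relocate the zeros of a sampled model [6], so some ambiguity is to be expected. On the other hand, under a ZOH each CT zero $z$ produces a sampled zero near $e^{zT}$ [7], and this approximation improves with the relative degree [8, 9]. The latter fact suggests the factorisation step of our estimator. To our knowledge, these works give neither a lower bound over all estimators nor a description of the systems that an unknown monotone hold makes indistinguishable.

For a stable, strictly proper system $B/A$ of known orders, our main result is that the minimax bias as $T\to0$ equals
$$
\frac{\|D\|}{2^{2r+1}(r+1)!}\,T^{r+1}+O(T^{r+2}),
$$
where $D$ is read off from the remainder of $A$ on division by $B$. We also obtain the sharp constant for holds that extend over any fixed number of sampling intervals. We then determine which one-interval holds can be left unknown at no cost, and show that a fixed interpolator in SRIVC does not reach the optimal order for band-limited sample sequences. The proofs use the duality argument of optimal recovery [10] and classical moment theory [11–13].

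Section 2 defines the holds and the estimator. Section 3 contains the theorems, Section 4 gives a closed-form example, and Section 5 concludes. Three supporting lemmas are proved in the Appendix.

## 2 Preliminaries

With $p$ the differential operator and $t_k=kT$, the system is
$$
x(t)=\frac{B(p)}{A(p)}\mathring u(t),\qquad y(t_k)=x(t_k)+v(t_k),
$$
where
$$
A(p)=a_1p^n+\dots+a_np+1,\qquad B(p)=b_0p^m+\dots+b_m,\qquad r=n-m\ge1 .
$$
We write $\theta=(A,B)$ for the vector of coefficients, and a star marks true values. We fix any norm on these vectors and identify a numerator $B$ with $(0,B)$.

Let $u_0(t)$ be the ZOH interpolation of the input sequence $u(t_k)$. A *hold of length* $L\in\{1,2,\dots\}$ is a probability measure $\mu$ on $J=[1-L,1]$. It produces the input
$$
\mathring u(t)=\int u_0(t+\tau T)\,d\mu(\tau). \tag{1}
$$
The set of these holds is $\mathcal H_L$. For $L=1$ and $0<\sigma<1$, (1) reads
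$$
\mathring u(t_k+\sigma T)=u(t_k)+\big(u(t_{k+1})-u(t_k)\big)\,\mu([1-\sigma,1]).
$$
Thus $\mathcal H_1$ describes all monotone transition profiles between consecutive samples. The ZOH is the point mass at $0$, and the FOH is the uniform measure. For $L>1$, the $u(t_k)$ are commanded values, which the input may reach with a delay.

Let $g(t)$ be the step response of $B/A$. It is continuous and vanishes for $t\le0$. The map from $u(t_k)$ to $x(t_k)$ is linear and time invariant, with step response
$$
g_k(\theta,\mu)=\int g\big((k+\tau)T\big)\,d\mu(\tau). \tag{2}
$$
Note that $g_k=0$ for $k<0$. We put $\mathbf g=(g_0,\dots,g_{L+2n-1})$.

**Definition 1.** A vector $\theta$ is *admissible* if $a_1b_0\ne0$, $A$ and $B$ are coprime, and every zero $\lambda$ of $A$ satisfies $\operatorname{Re}\lambda<0$ and $LT|\operatorname{Im}\lambda|<\pi$. For $L=1$ the last inequality is the Nyquist condition.

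**Definition 2.** We write $(\theta,\nu)\sim(\theta^*,\mu)$ if the two pairs give the same $g_k$ for all $k$. The *identified set* $\mathcal I_T(\mu)$ consists of the admissible $\theta$ for which $(\theta,\nu)\sim(\theta^*,\mu)$ with some $\nu\in\mathcal H_L$.

For $f$ analytic near the zeros of $pA(p)$, let $[f]$ be its remainder modulo $pA$. This is its Hermite interpolant of degree at most $n$ at those zeros. Define
$$
M_\mu(p)=\int e^{pT\tau}d\mu(\tau),\qquad C=[BM_\mu]. \tag{3}
$$

Next, let
$$
\phi(\tau)=\big(\tau,\dots,\tau^r,\ \tau_+^r,\ (\tau+1)_+^r,\dots,(\tau+L-2)_+^r\big)^\top,
$$
where the truncated powers are absent if $L=1$. Together with the constants, these functions form a basis of the splines of degree $r$ on $J$ with simple integer knots. Define
$$
c(\mu)=\int\phi\,d\mu,\qquad \gamma(\mu)=\int\tau^{r+1}d\mu,
$$
$$
E_{r,L}=\min_{s_0,s}\ \max_{\tau\in J}\big|\tau^{r+1}-s_0-s^\top\phi(\tau)\big|, \tag{4}
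$$
and fix a minimiser $(s_0,s)$. Finally, write $A=QB+R$ with $\deg R<m$, and set
$$
D(A,B)=\frac{b_0}{a_1}\,pR(p),\qquad D^*=D(A^*,B^*),\qquad \kappa_T=\frac{T^{r+1}}{(r+1)!}.
$$

Our estimator applies the following map $\Gamma_T$ to an estimate of $\mathbf g$.

1. Compute $A$ and $C$ from $\mathbf g$ as in Lemma 7.
2. Factor $C=\tilde BW$, where $\tilde B=\tilde b_0p^m+\dots+\tilde b_m$ carries the $m$ zeros of $C$ of smallest modulus and $W=1+w_1p+\dots+w_rp^r$. Put
$$
\hat c_j=\frac{j!\,w_j}{T^j}\quad(1\le j\le r),\qquad \hat c_{r+1+k}=\frac{r!\,a_1g_k}{\tilde b_0T^r}\quad(0\le k\le L-2).
$$
3. Return $(A,\hat B)$, where
$$
\hat B=\tilde B+\kappa_T\,(s_0+s^\top\hat c)\,D(A,\tilde B). \tag{5}
$$

Where a step is not well defined, $\Gamma_T$ returns an arbitrary value. The map depends only on $n$, $m$, $L$ and $T$.

## 3 Theoretical Results

We work under the following assumptions.

**Assumption 1.** The true parameter $\theta^*$ is admissible, the degrees $n$ and $m$ are known, and $r\ge1$.

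**Assumption 2.** The input is produced by an unknown hold in $\mathcal H_L$, with $L$ known. The system starts at rest or operates in steady state.

**Assumption 3.** The noise is zero-mean Gaussian white noise passed through a stable rational filter, and is independent of the input sequence.

Assumption 2 replaces Assumption 6 of [1]. Assumption 3 is needed only in Corollary 2 and Theorem 6. Unless stated otherwise, the constants in $O(\cdot)$ depend only on $\theta^*$, $L$ and the norm. In particular, they are uniform over holds.

**Theorem 1 (Minimax bias).** *Suppose Assumptions 1 and 2 hold. There is a neighbourhood $U$ of $\theta^*$ such that, for all sufficiently small $T$:*

1. *There are $\theta_T=(A^*,B_T)\in U$ and $\mu_T,\nu_T\in\mathcal H_L$ with $(\theta_T,\nu_T)\sim(\theta^*,\mu_T)$ and*
$$
B_T-B^*=2E_{r,L}\kappa_TD^*+O(T^{r+2}).
$$
*Hence, for every input sequence and sample size, every estimator has expected error at least $E_{r,L}\kappa_T\|D^*\|-O(T^{r+2})$ under one of these two pairs.*

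2. *For all $\theta\in U$ and $\mu\in\mathcal H_L$, the map $\Gamma_T$ is continuous at $\mathbf g(\theta,\mu)$, and*
$$
\big\|\Gamma_T(\mathbf g(\theta,\mu))-\theta\big\|\le E_{r,L}\kappa_T\|D(A,B)\|+O(T^{r+2}). \tag{6}
$$

3. *$D^*\neq0$ if and only if $m\ge1$. Moreover, with $\zeta$ the Riemann zeta function,*
$$
2^{-2r-1}=E_{r,1}\le E_{r,L}\le\frac{2\zeta(r+1)(r+1)!}{(2\pi)^{r+1}}\qquad\text{for every }L .
$$

*Proof of Theorem 1, Statement 1.* Apply the Hahn–Banach and Riesz theorems to (4). They give a signed measure on $J$ of total variation one that annihilates $1$ and $\phi$ and integrates $\tau^{r+1}$ to $E_{r,L}$. Its positive and negative parts each have mass $1/2$. Doubling them gives holds $\mu_\pm$ with
$$
c(\mu_+)=c(\mu_-),\qquad \gamma(\mu_+)-\gamma(\mu_-)=2E_{r,L}.
$$

We now perturb these holds so that the data agree exactly. Let $\ell$ be the uniform probability measure on $J$. By linear independence, there are bounded functions $f_i$ with $\int f_i\,d\ell=0$ and $\int\phi_jf_i\,d\ell=\delta_{ij}$. Take $K_1$ from Lemma 9. Choose $K_2$ so that $\epsilon=K_2T$ bounds $|\sum_ix_if_i|$ whenever $\|x\|_\infty\le K_1T$. For small $T$, the measures
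$$
\mu_T=(1-\epsilon)\mu_-+\epsilon\ell,\qquad \nu_x=(1-\epsilon)\mu_++\Big(\epsilon+\sum_ix_if_i\Big)\ell
$$
are holds. They satisfy
$$
c(\nu_x)=c(\mu_T)+x,\qquad \gamma(\nu_x)-\gamma(\mu_T)=2E_{r,L}+O(T).
$$
Lemma 9(b) provides $B_T$ and $\nu_T=\nu_x$ with the required equivalence. Lemma 9(a) gives the formula for $B_T-B^*$.

The two pairs produce the same data for each realisation of the input sequence and the noise. They therefore lead to the same estimate $\hat\theta$, and
$$
\|\hat\theta-\theta^*\|+\|\hat\theta-\theta_T\|\ge\|B_T-B^*\|.
$$
Taking expectations completes the proof. ∎

*Proof of Theorem 1, Statement 2.* Continuity follows from Lemmas 7 and 8, and $A$ is recovered exactly. Substituting Lemma 8 into (5) yields
$$
\hat B-B=-\kappa_T\,D(A,B)\int\big(\tau^{r+1}-s_0-s^\top\phi\big)\,d\mu+O(T^{r+2}).
$$
By (4), the integral has modulus at most $E_{r,L}$. ∎

*Proof of Theorem 1, Statement 3.* If $m=0$, then $R=0$. If $m\ge1$, coprimeness gives $R\ne0$.

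The number $E_{r,1}$ is the maximum modulus of the monic Chebyshev polynomial of degree $r+1$ on $[0,1]$, namely $2^{-2r-1}$. Restriction to $[0,1]$ shows that $E_{r,L}\ge E_{r,1}$.

The periodic Bernoulli function
$$
-(r+1)!\sum_{l\ne0}(2\pi \mathrm il)^{-r-1}e^{2\pi \mathrm il\tau}
$$
is of class $C^{r-1}$ and is a monic polynomial of degree $r+1$ between consecutive integers. It is therefore a competitor in (4). Summing the moduli of its terms gives the upper bound. ∎

By Statement 2, any consistent estimate of $\mathbf g$ gives an estimator whose bias matches the lower bound. With a suitable experiment, this remains true when the hold changes arbitrarily from one transition to the next.

**Corollary 2.** *Let $\theta\in U$ and $T$ be as in Theorem 1, and suppose Assumption 3 holds. Let the transition from $u(t_{k-1})$ to $u(t_k)$ use its own hold $\mu_k\in\mathcal H_L$, which may depend on the input and the noise. There are a binary input and estimates $\hat{\mathbf g}_N$, based on $N$ samples, such that $\limsup_{N}\|\Gamma_T(\hat{\mathbf g}_N)-\theta\|$ is almost surely at most the right-hand side of (6).*

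For $L=1$, this covers every input that is monotone between samples.

*Proof of Corollary 2.* Start at rest, and toggle the input between $0$ and $1$ at $k=1,4,9,\dots$. Then
$$
x(t_{i^2+j})=\sum_{l\ge1}(-1)^{l+1}g_{i^2+j-l^2}(\theta,\mu_{l^2}).
$$
Fix $j\ge0$ and let $i$ be odd and large. The terms with $l>i$ vanish. There is an even number of terms with $l<i$, so their steady-state values cancel. Their transients decay exponentially, uniformly over holds. Hence $x(t_{i^2+j})=g_j(\theta,\mu_{i^2})+o(1)$ as $i\to\infty$.

Let $\hat g_j$ be the average of $y(t_{i^2+j})$ over the odd $i$ with $i^2+L+2n\le N$. An average of $I$ distinct noise samples is Gaussian with variance $O(1/I)$, so the noise average tends to zero almost surely. Since (2) is linear in $\mu$,
$$
\hat{\mathbf g}_N=\mathbf g(\theta,\bar\mu_N)+o(1)\quad\text{almost surely},
$$
where $\bar\mu_N\in\mathcal H_L$ is the average of the holds involved. The set $\{\mathbf g(\theta,\mu):\mu\in\mathcal H_L\}$ is compact, and Statement 2 of Theorem 1 applies at each of its points. ∎

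**Remark 3.** For a fixed hold in $\mathcal H_1$, Lemma 7 says that the data are exactly those of $C/A$ driven through a ZOH. An SRIVC model with numerator degree $n$ and a ZOH is thus correctly specified whatever the true hold is, and can replace Step 1 whenever it is estimated consistently. Steps 2 and 3 do not amplify small errors in $(A,C,\mathbf g)$ without bound as $T\to0$, because $\kappa_T\hat c$ contains only positive powers of $T$.

We next examine individual holds in $\mathcal H_1$. The *index* $\operatorname{ind}\mu$ is the number of points in the support of $\mu$, with $0$ and $1$ each counted as one half [11]. The ZOH has index $1/2$, and the FOH has infinite index. Let $\gamma^-(\mu)$ and $\gamma^+(\mu)$ be the minimum and maximum of $\gamma(\nu)$ over the $\nu\in\mathcal H_1$ with $c(\nu)=c(\mu)$.

**Theorem 4 (Identified sets).** *Suppose Assumptions 1 and 2 hold with $L=1$.*

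1. *For every $T$ allowed by Assumption 1 and every $\mu$, all members of $\mathcal I_T(\mu)$ satisfy $A=A^*$ and $B(0)=B^*(0)$. If $m=0$, then $\Gamma_T(\mathbf g(\theta^*,\mu))=\theta^*$. If $m\ge1$ and $\mu$ is the FOH, then $\mathcal I_T(\mu)$ contains every $(A^*,B)$ with $B(0)=B^*(0)$ and $B$ sufficiently near $B^*$.*

2. *There is $T_0>0$, depending only on $\theta^*$, such that $\mathcal I_T(\mu)=\{\theta^*\}$ whenever $T\le T_0$ and $\operatorname{ind}\mu\le r/2$.*

3. *If $m\ge1$ and $\operatorname{ind}\mu>r/2$, then as $T\to0$ the set $(\mathcal I_T(\mu)-\theta^*)/\kappa_T$ lies within Hausdorff distance $O(T)$ of the nondegenerate segment*
$$
\big\{(\xi-\gamma(\mu))D^*:\ \gamma^-(\mu)\le\xi\le\gamma^+(\mu)\big\}.
$$
*Here the constant may depend on $\mu$. For the FOH,*
$$
\gamma^+-\gamma^-=4^{-r}\prod_{1\le k\le r/2}\Big(1-\frac1{(2k+1)^2}\Big)>\frac\pi4\cdot2E_{r,1}. \tag{7}
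$$

*Proof of Theorem 4, Statement 1.* By Lemma 7, equivalent pairs share $A$ and $C$, and $C(0)=B(0)$. If $m=0$, then $\tilde B=C(0)$ and $D=0$, so (5) returns $B^*$.

Now let $m\ge1$ and let $\mu$ be the FOH. For a bounded real function $f$ on $[0,1]$, write $M_f=\int e^{pT\tau}f(\tau)\,d\tau$. The map $f\mapsto[M_f]$ is onto the real polynomials of degree at most $n$. Indeed, a linear functional that annihilates its range annihilates $[e^{pT\tau}]$ for all $\tau$. Differentiating at $\tau=0$ shows that it annihilates $1,p,\dots,p^n$. Fix a linear right inverse of this map.

Let $B$ be near $B^*$, with $B(0)=B^*(0)$. Let $Q_B$ be the remainder of $M_\mu(B^*-B)/(pB)$ modulo $A^*$. Use the right inverse to find $f$ with $[M_f]=pQ_B$. Then $\int f=0$, and $f\to0$ uniformly as $B\to B^*$. Hence $d\nu=(1+f)\,d\tau$ is a hold. Modulo $pA^*$,
$$
BM_\nu-B^*M_\mu\equiv p\Big(BQ_B-M_\mu\frac{B^*-B}{p}\Big)\equiv0 .
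$$
Lemma 7 now gives the equivalence. ∎

*Proof of Theorem 4, Statement 2.* Let $((A^*,B),\nu)\sim(\theta^*,\mu)$. Then $B=B^*+O(T)$ by Lemma 9(a). Since $[BM_\nu]=[B^*M_\mu]$, we have
$$
\big[B(M_\nu-M_\mu)/M_\mu\big]=B^*-B, \tag{8}
$$
and the right-hand side has degree at most $m$. Let $z_l\in\mathbb R^r$ collect the coefficients of $p^{m+1},\dots,p^n$ in $[p^lB/M_\mu]$. Expanding $M_\nu-M_\mu$ in (8) gives
$$
\sum_{l\ge1}z_l\frac{T^l}{l!}\int\tau^l\,d(\nu-\mu)=0. \tag{9}
$$
By (12) in the Appendix, $\|z_l\|=O(\rho^l)$. For $l\le r$ we have $[p^lB/M_\mu]=p^lB^*+O(T)$. Thus $Z=[z_1\ \cdots\ z_r]$ is within $O(T)$ of a fixed triangular matrix with diagonal entries $b_0^*$, and $Z^{-1}=O(1)$.

Multiply (9) by $Z^{-1}$ and divide row $j$ by $T^j$. It follows that $\nu-\mu$ annihilates $\chi_0=1$ and the functions
$$
\chi_j(\tau)=\frac{\tau^j}{j!}+\sum_{l>r}(Z^{-1}z_l)_j\,T^{l-j}\frac{\tau^l}{l!},\qquad 1\le j\le r .
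$$
Here $\chi_j=\tau^j/j!+O(T)$ in $C^r[0,1]$, uniformly in $\mu$ and $\nu$.

For $q\le r$, a nontrivial combination $\chi$ of $\chi_0,\dots,\chi_q$ has at most $q$ zeros in $[0,1]$, counted with multiplicity. Otherwise, Rolle's theorem gives points $\tau_i\in[0,1]$ with $\chi^{(i)}(\tau_i)=0$ for $0\le i\le q$. But the matrix $(\chi_j^{(i)}(\tau_i))$ is within $O(T)$ of a unit triangular matrix with entries bounded by one. It is therefore nonsingular for $T\le T_0$, a contradiction.

Take $q=2\operatorname{ind}\mu$. Choose a nontrivial $\chi$ that vanishes on the support of $\mu$, with double zeros at the interior points. This imposes $q$ conditions on $q+1$ coefficients. By the zero count, $\chi$ has no further zeros or multiplicities, so it does not change sign. Since $\int\chi\,d\nu=\int\chi\,d\mu=0$, the measure $\nu$ is carried by the support of $\mu$.

If this support has $q'\le q$ points, the zero count also shows that the values of $\chi_0,\dots,\chi_{q'-1}$ there form a nonsingular matrix. Hence $\nu=\mu$, and (8) gives $B=B^*$. ∎

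*Proof of Theorem 4, Statement 3.* The point $c(\mu)$ is interior to the convex set $c(\mathcal H_1)\subset\mathbb R^r$. Otherwise, a supporting hyperplane would give a nonzero polynomial of degree at most $r$ that is nonnegative on $[0,1]$ and vanishes on the support of $\mu$. This would force $\operatorname{ind}\mu\le r/2$.

As functions of $c$, $\gamma^-$ is convex and $\gamma^+$ is concave, so both are Lipschitz near $c(\mu)$. Lemma 9(a) then places the rescaled identified set within $O(T)$ of the segment.

Conversely, let $\xi\in[\gamma^-,\gamma^+]$, and choose $\nu$ with $c(\nu)=c(\mu)$ and $\gamma(\nu)=\xi$. There are $\eta>0$ and holds $\sigma_j^\pm$ with $c(\sigma_j^\pm)=c(\mu)\pm\eta\mathbf e_j$, where $\mathbf e_j$ is the $j$-th unit vector. For $\|x\|_1\le\eta$, set
$$
\nu_x=\Big(1-\frac{\|x\|_1}\eta\Big)\nu+\sum_j\frac{|x_j|}{\eta}\,\sigma_j^{\operatorname{sgn}x_j}.
$$
This is a continuous family of holds with $c(\nu_x)=c(\mu)+x$ and $\gamma(\nu_x)=\xi+O(\|x\|_1)$. Lemma 9 gives a member of $\mathcal I_T(\mu)$ with
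$$
B-B^*=\kappa_T(\xi-\gamma(\mu))D^*+O(T^{r+2}),
$$
uniformly in $\xi$.

At an interior moment point, Skibinsky's formula [12] states that $\gamma^+-\gamma^-=\prod_{j=1}^r\pi_j(1-\pi_j)$, where $\pi_j\in(0,1)$ are the canonical moments. The segment is therefore nondegenerate. For the uniform measure, $\pi_{2k-1}=1/2$ and $\pi_{2k}=k/(2k+1)$ [13]. This gives the equality in (7). The inequality follows from Wallis' product $\prod_{k\ge1}(1-(2k+1)^{-2})=\pi/4$. ∎

The two holds of [1] thus behave very differently when they are not disclosed. For small $T$, data generated through a ZOH determine the system among all monotone holds. Data generated through a FOH leave almost the largest possible ambiguity.

**Remark 5.** Assumption 5 of [1] allows a surplus numerator coefficient. Here that would raise the worst-case bias to order $T$.

To see this, let $r\ge2$, $L=1$, and let $\mu$ be the FOH. The coefficient of $p^j$ in $[e^{pT\tau}]$ is $T^j(\tau^j/j!+O(T))$. Hence any polynomial of degree at most $n$ whose $j$-th coefficient is $O(\epsilon T^j)$ equals $[M_f]$ for some polynomial $f$ with $\sup_{[0,1]}|f|=O(\epsilon)$. The polynomial $[M_\mu/(1+\epsilon Tp)-M_\mu]$ is of this kind and vanishes at zero. For a small fixed $\epsilon>0$ and all small $T$, it follows that $(1+f)\,d\tau$ is a hold. Under this hold, $(1+\epsilon Tp)B^*/A^*$ produces the same data as $B^*/A^*$ does under the FOH.

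Finally, we compare these limits with SRIVC itself. A *local interpolator* is a rule (1) given by a finite signed measure of unit mass and compact support, independent of $T$. This includes piecewise polynomial interpolation of any fixed order. By the proof of [1, Theorem 1, Statement 2], a large-sample converging point $\bar\theta$ of SRIVC satisfies
$$
\mathbb E\Big\{\frac{p^j}{\bar A^2(p)}u(t_k)\,\Big(y(t_k)-\frac{\bar B(p)}{\bar A(p)}u(t_k)\Big)\Big\}=0,\qquad 0\le j\le n+m. \tag{10}
$$
Let the residual in (10) use a local interpolator $\mu_0$. The instrument may use any other.

**Theorem 6 (Fixed interpolators).** *Suppose Assumptions 1–3 hold. Let $u(t_k)$ be stationary with correlation sequence $\int e^{\mathrm i\omega kT}dF(\omega)$, where $F$ is independent of $T$ and has compact support containing at least $m+2$ points. If the true hold satisfies $\int\tau\,d\mu\ne\int\tau\,d\mu_0$, there is $\alpha>0$ such that, for all small $T$, every admissible solution of (10) obeys $\|\bar\theta-\theta^*\|\ge\alpha T$.*

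The ZOH and the FOH have first moments $0$ and $1/2$. Every $\mu_0$ therefore meets the condition for at least one of them. The theorem includes the case $m=0$, in which the optimal bias is zero.

*Proof of Theorem 6.* A stable, strictly proper filter $G$ driven through a local interpolator $\sigma$ has the sampled frequency response
$$
\frac{1-e^{-\mathrm i\omega T}}{T}\sum_{l\in\mathbb Z}\frac{G(\mathrm i\omega_l)M_\sigma(\mathrm i\omega_l)}{\mathrm i\omega_l},\qquad \omega_l=\omega+\frac{2\pi l}T,
$$
extended by continuity to $\omega=0$. On the support of $F$, the terms with $l\ne0$ contribute $O(T^2)$. The response is therefore
$$
G(\mathrm i\omega)\Big(1+\mathrm i\omega T\Big(\int\tau\,d\sigma-\frac12\Big)\Big)+O(T^2). \tag{11}
$$
The constant depends on $F$ and $\sigma$, and is locally uniform in the coefficients of $G$.

Suppose that solutions satisfy $\bar\theta-\theta^*=o(T)$ along a sequence $T\to0$. The noise drops out of (10). Insert (11), divide by $T$, pass to the limit, and cancel the nonzero factor $\int\tau\,d(\mu-\mu_0)$. We obtain
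$$
\int\overline{P(\mathrm i\omega)}\ \mathrm i\omega B^*(\mathrm i\omega)A^*(\mathrm i\omega)\,\frac{dF(\omega)}{|A^*(\mathrm i\omega)|^4}=0
$$
for every complex polynomial $P$ of degree at most $n+m$.

Take $P=pB^*A^*/(p-\lambda)$, where $\lambda$ is a zero of $A^*$. The real part of the integral is then $-\operatorname{Re}\lambda\int|P|^2|A^*|^{-4}dF$. This is positive, because $P$ has at most $m+1$ zeros on the imaginary axis. We have reached a contradiction. ∎

## 4 Worked Example

Consider
$$
G^*(p)=\frac{2p+1}{(p+1)(p/2+1)}
$$
driven through a FOH, with $L=1$. Here $r=1$ and $D^*=\tfrac32p$. Also $\gamma(\mu)=1/3$, $\gamma^-=1/4$ and $\gamma^+=1/2$. By Theorem 4, the numerators $bp+1$ compatible with the data have extreme values
$$
b=2-\frac{T^2}{16}+O(T^3)\qquad\text{and}\qquad b=2+\frac{T^2}{8}+O(T^3).
$$
To leading order, half of their distance is $3T^2/32$, the minimax value in Theorem 1.

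The lower end can be checked directly. By Lemma 7, the numerator $bp+1$ with a point-mass hold at $\tau$ gives the same data precisely when
$$
(b-1)e^{-T\tau}=\frac{1-e^{-T}}T,\qquad (2b-1)e^{-2T\tau}=\frac{3(1-e^{-2T})}{2T}.
$$
These equations are solved by
$$
b=1+\Big(\sqrt{1+\tfrac{3T}2\coth\tfrac T2}-1\Big)^{-1}=2-\frac{T^2}{16}+O(T^4),\qquad \tau=\frac12+O(T).
$$

The system simulated in [1] has no finite zeros. By Statement 1 of Theorem 4, the bias observed there for the held binary input can be removed completely without knowing the hold.

## 5 Conclusion

We have determined how far the known-hold assumption of [1] can be relaxed within the class of monotone holds, for stable, strictly proper systems of known orders. For one-interval holds under the Nyquist condition, it is not needed for the poles or the static gain. If the system has finite zeros, no estimator is consistent for all holds. The optimal worst-case bias as $T\to0$ is then $E_{r,L}\|D^*\|T^{r+1}/(r+1)!+O(T^{r+2})$. Inputs that are not monotone between samples are covered only when they arise from the longer holds considered here.

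## 6 Appendix

Let $U$ be a small compact neighbourhood of $\theta^*$. Choose $\rho\ge1$ larger than the moduli of all zeros of $A$ for $\theta\in U$. Hermite's contour formula shows that, uniformly on $U$ and for $f$ analytic on the closed disc $|p|\le\rho$,
$$
[f]=O\Big(\max_{|p|\le\rho}|f(p)|\Big). \tag{12}
$$
On this disc, $M_\mu=1+O(T)$ uniformly in $\mu\in\mathcal H_L$.

**Lemma 7.** *Let $\theta$ be admissible and $\mu\in\mathcal H_L$. For $k\ge L-1$, $g_k$ is the step response of $C/A$ at $t_k$. The polynomials $A$ and $C$ are obtained from $\mathbf g$ by a map that is continuous near $\mathbf g(\theta,\mu)$. Consequently, two admissible pairs are equivalent if and only if they share $A$, $C$ and $g_0,\dots,g_{L-2}$.*

*Proof of Lemma 7.* For $t\ge0$, $g(t)$ is the sum of the residues of $B(p)e^{pt}/(pA(p))$. If $k\ge L-1$, then $k+\tau\ge0$ on $J$, so
$$
g_k=\sum\operatorname{Res}\frac{BM_\mu\,e^{pkT}}{pA}=\sum\operatorname{Res}\frac{C\,e^{pkT}}{pA}. \tag{13}
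$$

Let $\lambda$ be a zero of $A$. For $\tau\in J$, the numbers $e^{\lambda T\tau}$ lie in a sector of angle $LT|\operatorname{Im}\lambda|<\pi$. Hence $M_\mu(\lambda)\ne0$, and so $C(\lambda)\ne0$.

It follows that the increments $g_k-g_{k-1}$, $k\ge L$, satisfy a minimal linear recurrence of order $n$. Its characteristic roots are the $e^{\lambda T}$, with the multiplicities of the $\lambda$. The $n\times n$ Hankel matrix of these increments is therefore nonsingular, and the first $2n$ of them determine the recurrence continuously. The roots avoid $(-\infty,0]$, so the principal logarithm and the normalisation $A(0)=1$ recover $A$ continuously.

Given $A$, the equations (13) for $L-1\le k\le L+n-1$ form a square linear system for $C$. It is nonsingular. Indeed, if these $n+1$ values vanish, then so do all later ones, by the recurrence of order $n+1$. Since $0$ and the distinct zeros of $A$ have distinct images under $p\mapsto e^{pT}$, all principal parts of $C/(pA)$ then vanish, and $C=0$. ∎

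**Lemma 8.** *If $U$ and $T$ are small enough, Step 2 of $\Gamma_T$ is smooth near the exact data of every $\theta\in U$ and $\mu\in\mathcal H_L$. Uniformly over these,*
$$
\tilde B=B-\kappa_T\gamma(\mu)D(A,B)+O(T^{r+2}),\qquad \hat c=c(\mu)+O(T).
$$

*Proof of Lemma 8.* Consider the map $(\tilde B,W)\mapsto\tilde BW$, where $\deg\tilde B\le m$, $\deg W\le r$ and $W(0)=1$. Its domain and target both have dimension $n+1$. Its derivative at $(B^*,1)$ is $(\dot B,\dot W)\mapsto\dot B+B^*\dot W$, with $\dot W(0)=0$. This is injective, since $\deg(B^*\dot W)>m$ whenever $\dot W\ne0$.

The map therefore has a smooth, Lipschitz inverse near $B^*$. On a small enough neighbourhood, the zeros of $W$ are larger in modulus than those of $\tilde B$, so this inverse is the factorisation in Step 2. It applies to the exact data because $C=B+O(T)$.

Let $W_0$ be the Taylor polynomial of $M_\mu$ of degree $r$. By (12),
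$$
C=BW_0+\kappa_T\gamma(\mu)\,[p^{r+1}B]+O(T^{r+2}).
$$
Using $A=QB+R$, we find
$$
[p^{r+1}B]=p^{r+1}B-\frac{b_0}{a_1}pA=BW_1-D,\qquad W_1=p\Big(p^r-\frac{b_0}{a_1}Q\Big).
$$
Here $\deg W_1\le r$, $W_1(0)=0$ and $\deg D\le m$. Since $W_0=1+O(T)$,
$$
C=\big(B-\kappa_T\gamma(\mu)D\big)\big(W_0+\kappa_T\gamma(\mu)W_1\big)+O(T^{r+2}).
$$
The Lipschitz inverse gives the formula for $\tilde B$. It also gives $W=W_0+O(T^{r+1})$, which proves the claim for $\hat c_1,\dots,\hat c_r$. The remaining components follow from (2) and the expansion
$$
g(t)=\frac{b_0}{a_1}\frac{t_+^r}{r!}+O(|t|^{r+1}).\qquad ∎
$$

**Lemma 9.** *There is a constant $K_1$ such that the following hold for all sufficiently small $T$, uniformly in $\mu\in\mathcal H_L$.*

*(a) If $\theta$ is admissible and $(\theta,\nu)\sim(\theta^*,\mu)$, then $A=A^*$, $c(\nu)=c(\mu)+O(T)$, and*
$$
B-B^*=\kappa_T\big(\gamma(\nu)-\gamma(\mu)\big)D^*+O(T^{r+2}).
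$$

*(b) Let $\nu_x\in\mathcal H_L$, $\|x\|_\infty\le K_1T$, be continuous in total variation and satisfy $c(\nu_x)=c(\mu)+x$. Then $((A^*,B),\nu_x)\sim(\theta^*,\mu)$ for some such $x$ and some admissible $(A^*,B)\in U$.*

*Proof of Lemma 9.* (a) Lemma 7 gives $A=A^*$ and $[BM_\nu]=[B^*M_\mu]$. Hence $B=[B^*M_\mu/M_\nu]=B^*+O(T)$ by (12), so $\theta\in U$. The two pairs have the same $\tilde B$ and $\hat c$. The claims follow by applying Lemma 8 to both and using $D(A^*,B)=D^*+O(T)$.

(b) Let $\Psi(B,\nu)=(\tilde B,\hat c)$ be the output of Step 2 for the pair $((A^*,B),\nu)$. By Lemma 8, there is $K_0$ with
$$
\|\Psi(B,\nu)-(B,c(\nu))\|_\infty\le K_0T
$$
for all $(A^*,B)\in U$ and $\nu\in\mathcal H_L$. Put $K_1=2K_0$. On the cube $\|(B-B^*,x)\|_\infty\le K_1T$, consider the continuous map
$$
(B-B^*,x)\ \mapsto\ (B-B^*,x)-\Psi(B,\nu_x)+\Psi(B^*,\mu).
$$
Its value equals
$$
\big((B,c(\nu_x))-\Psi(B,\nu_x)\big)+\big(\Psi(B^*,\mu)-(B^*,c(\mu))\big),
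$$
so it maps the cube into itself. By Brouwer's theorem it has a fixed point, at which $\Psi(B,\nu_x)=\Psi(B^*,\mu)$. Given $A^*$, the pair $(\tilde B,\hat c)$ determines $C$ and $g_0,\dots,g_{L-2}$. Lemma 7 therefore gives the equivalence. ∎

## References

[1] S. Pan, R. A. González, J. S. Welsh and C. R. Rojas. Consistency analysis of the simplified refined instrumental variable method for continuous-time systems. *Automatica*, 113, 2020. arXiv:1910.00166.

[2] P. C. Young and A. J. Jakeman. Refined instrumental variable methods of recursive time-series analysis. Part III. Extensions. *International Journal of Control*, 31, 1980.

[3] J. Schoukens, R. Pintelon and H. Van hamme. Identification of linear dynamic systems using piecewise constant excitations: use, misuse and alternatives. *Automatica*, 30, 1994.

[4] R. A. González, C. R. Rojas, S. Pan and J. S. Welsh. Consistent identification of continuous-time systems under multisine input signal excitation. *Automatica*, 133, 2021. arXiv:2005.02662.

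[5] R. A. González, C. R. Rojas and J. S. Welsh. An asymptotically optimal indirect approach to continuous-time system identification. *IEEE Conference on Decision and Control*, 2018. arXiv:1803.08449.

[6] P. T. Kabamba. Control of linear systems using generalized sampled-data hold functions. *IEEE Transactions on Automatic Control*, 32, 1987.

[7] K. J. Åström, P. Hagander and J. Sternby. Zeros of sampled systems. *Automatica*, 20, 1984.

[8] T. Hagiwara. Analytic study on the intrinsic zeros of sampled-data systems. *IEEE Transactions on Automatic Control*, 41, 1996.

[9] M. J. Blachuta. On zeros of pulse transfer functions. *IEEE Transactions on Automatic Control*, 44, 1999.

[10] C. A. Micchelli and T. J. Rivlin. A survey of optimal recovery. In *Optimal Estimation in Approximation Theory*. Plenum, 1977.

[11] S. Karlin and W. J. Studden. *Tchebycheff Systems: With Applications in Analysis and Statistics*. Interscience, 1966.

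[12] M. Skibinsky. The range of the (n+1)th moment for distributions on [0,1]. *Journal of Applied Probability*, 4, 1967.

[13] H. Dette and W. J. Studden. *The Theory of Canonical Moments with Applications in Statistics, Probability, and Analysis*. Wiley, 1997.
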